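# THE NUMBER OF CONVEX PROGRAMS NEEDED FOR A CONSUMER PROBLEM WITH SEVERAL BUDGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ consumers who face one unknown price vector in a simplex with $m$ vertices, and whose expenditures must lie in given intervals. The case $k=1$ is the modified consumer problem of Muu and Quy. We ask how many convex programs, with constraints chosen independently of the utility function, are needed to solve the problem with feasibility tolerance $\varepsilon$. Let $k$ and the intervals be fixed, and let $m\ge k$. If all the intervals are points, the answer is $\Theta(m^k\varepsilon^{-(k-1)})$. If all have positive length, it is $\Theta(m)$ for $k=1$, $\Theta(m^2\varepsilon^{-1/2})$ for $k=2$, and $m^k\varepsilon^{-(k-2)}$ for $k\ge3$, up to a factor $O(\log^2(1/\varepsilon))$. For such intervals, price fixing and decoupling need $\Omega(m^k\varepsilon^{-(k-1)})$ programs. The lower bounds also apply to mixed-integer convex formulations.

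**Keywords.** Bilinear constraint; Consumer problem; Convex cover; Decoupling relaxation; Lower bound; Mixed-integer convex formulation.

## 1. Introduction and the problem setting

A basic way to handle bilinear constraints is to replace them by a finite list of convex ones. Muu and Quy [9] studied a consumer who chooses goods $x$ at known prices $c$ and goods $y$ at unknown prices $p$, subject to
$$L\le\langle c,x\rangle+\langle p,y\rangle\le M.$$
In their second algorithm, $p$ belongs to the simplex $S_m=\{p\in\mathbb R^m_+:\sum_jp_j=1\}$. Building on [5, 8], they showed that one bilinear inequality is handled by $m$ convex programs, one for each vertex [9, Lemma 3.1]. They gave an example in which the vertices do not suffice for two inequalities. They then decoupled the two inequalities, giving each its own price, and evaluated this relaxation by $m^2$ convex programs [9, Lemma 3.3]. In both lists, the constraints do not depend on the utility function.

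In this paper, we determine how far such reductions extend. Consider $k$ consumers with a common price:
$$f_*:=\min_{x,y,p}f(x,y)\quad\text{s.t.}\quad\begin{cases}(x,y)\in D,\ p\in S_m,\\ L_i\le\langle c,x^i\rangle+\langle p,y^i\rangle\le M_i,\quad i=1,\dots,k,\end{cases}\tag{P}$$
where $f$ is continuous and convex, and $D$ is compact and convex. With $Z_{ij}:=\langle c,x^i\rangle+y^i_j$, the bilinear constraints read $L\le Zp\le M$. We assume that $Z\in[0,1]^{k\times m}$ on $D$, and that $0<L_i\le M_i<1$. The budgets are called *flexible* if $L_i<M_i$ for all $i$, as in [9], and *balanced* if $L=M$. Write $\mathbf 1$ for the vector of ones, and set
$$F_\varepsilon:=\{Z\in[0,1]^{k\times m}:\ L-\varepsilon\mathbf 1\le Zp\le M+\varepsilon\mathbf 1\text{ for some }p\in S_m\}.$$

An *$\varepsilon$-cover* is a family of convex sets $C_1,\dots,C_N$, called *pieces*, such that
$$F_0\subseteq C_1\cup\dots\cup C_N\subseteq F_\varepsilon.$$
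Since $F_\varepsilon$ is compact, the pieces may be taken compact. We denote the least possible $N$ by $N(m,\varepsilon)$.

Given an $\varepsilon$-cover and a feasible problem (P), solve the convex programs $\min\{f:(x,y)\in D,\ Z\in C_\nu\}$. The best of their solutions is $\varepsilon$-feasible and has value at most $f_*$. Conversely, a finite family of compact convex subsets of the cube with this property for all $f$ and $D$ is an $\varepsilon$-cover. To see this, take $x=0$, let $y$ range over the cube, and let $f$ be the distance to a given matrix.

The symbols $O,\Omega,\Theta$ hide constants depending only on $k,L,M$, and $\varepsilon$ is smaller than such a constant. For $m\ge k$, we prove the following bounds on $N(m,\varepsilon)$.

| Budgets | Lower bound | Upper bound |
|---|---|---|
| balanced, $k\ge1$ | $m^k\varepsilon^{-(k-1)}$ | $m^k\varepsilon^{-(k-1)}$ |
| flexible, $k=1$ | $m$ | $m$ |
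| flexible, $k=2$ | $m^2\varepsilon^{-1/2}$ | $m^2\varepsilon^{-1/2}$ |
| flexible, $k=3$ | $m^3\varepsilon^{-1}$ | $m^3\varepsilon^{-1}\log^2(1/\varepsilon)$ |
| flexible, $k\ge4$ | $m^k\varepsilon^{-(k-2)}$ | $m^k\varepsilon^{-(k-2)}\log(1/\varepsilon)$ |

*Table 1.1 (constant factors omitted)*

For $m<k$, we prove $N(m,\varepsilon)=\Theta(\varepsilon^{-(m-1)})$ for both kinds of budgets. A plain price grid is then optimal.

The standard general method discretizes one factor of each product; see, e.g., [6]. Combined with Carathéodory's theorem, it gives the exponent $k-1$ of $1/\varepsilon$ for flexible budgets, and $k$ for balanced budgets with $m>k$. Table 1.1 lowers these exponents by one (by one half for two flexible budgets, while one flexible budget already has exponent zero). It also shows that they cannot be lowered further.

Square-root rates are known for a single quadratic function with few concave directions [10], and approximations of a square or a single product are analyzed in [1, 2]. These results might suggest the exponent $(k-1)/2$ for flexible budgets. It is correct for $k\le3$ and false for every $k\ge4$. Exact optimization is NP-hard already when the constraint matrix depends on one scalar parameter [4], but this does not count convex pieces. To our knowledge, the exponents in Table 1.1 have not been determined before for $k\ge3$.

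## 2. A cover by affine price responses

For a $k\times m$ matrix $Y$, let
$$g(Y):=\min_{p\in S_m}\max_i(Yp)_i,\qquad h(Y):=\min_{p\in S_m}\|Yp\|_\infty.$$
By the minimax theorem, $g(Y)=\max_{q\in S_k}\min_{p\in S_m}\langle q,Yp\rangle$. Hence, for any map $q\mapsto p(q)\ge0$ with $\sum_jp_j(q)\ge1$, the inequalities
$$\langle q,Yp(q)\rangle\le\varepsilon\qquad(q\in S_k)$$
define a convex set on which $g\le\varepsilon$. We call such a map a *response*. Fixing the price corresponds to a constant response. We also use affine ones, in the spirit of the affine decision rules of [3].

In this section, $\varepsilon=2^{-\ell}$ and $\Lambda:=\{1,\frac12,\dots,2^{-\ell}\}$. It suffices to reach tolerance $O(\varepsilon)$. For $\pi\in\Lambda^d$ and $\xi\in\mathbb R^d$, put $P(\xi):=(\pi_1\xi_1,\dots,\pi_d\xi_d,1)^T$.

**Lemma 2.1.** *Let $d\ge1$ and $k\in\{d,d+1\}$. Let $Y\in[-2,2]^{k\times(d+1)}$ satisfy $Yp=0$ for some $p\in S_{d+1}$.*

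*(i) After permuting rows and columns, there are $\pi,\sigma\in\Lambda^d$, $\xi^*\in[1,2]^d$, $\delta\in\mathbb R^d$, a vector $e$ with $\|e\|_\infty\le2d\varepsilon$, a unit lower triangular $k\times k$ matrix $V$, and a unit upper triangular $d\times d$ matrix $U$, both with entries in $[-1,1]$, such that, for all $q$ and $\xi$,*
$$\langle q,YP(\xi)\rangle=\sum_{i=1}^d\delta_i\zeta_i\,[U(\xi-\xi^*)]_i+\langle q,e\rangle,\qquad\zeta:=V^Tq,\tag{2.1}$$
$$\sigma_1\ge\dots\ge\sigma_d,\qquad\sigma_i\le\pi_i,\qquad\sigma_i-\varepsilon\le|\delta_i|\le2^d\sigma_i.\tag{2.2}$$

*(ii) If $d\ge2$, one can also require $\pi_d\ge\sigma_{d-1}$, provided that $\xi_d^*\in[0,2]$ and $|U_{id}|\le2^d$ are allowed.*

*Proof.* (i) Put the largest coordinate of $p$ last and scale it to $1$. Replace every other $p_j$ by $\max\{p_j,\varepsilon\}$. The resulting vector has the form $P(\xi^*)$ with $\xi^*\in[1,2]^d$, and $e:=YP(\xi^*)$ has the stated bound.

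Apply Gaussian elimination with complete pivoting to the matrix with columns $\pi_jY_j$, $j\le d$. If the remaining block vanishes, take the remaining pivots to be zero and complete $V,U$ by the identity. This gives (2.1), with pivots $\delta_i$.

An elimination step at most doubles the largest absolute entry of each column. Therefore
$$|\delta_{i+1}|\le2|\delta_i|,\qquad|\delta_iU_{ij}|\le2^i\pi_j.$$
Let $\sigma_i$ be the least element of $\Lambda$ with $\sigma_i\ge2^{-i}|\delta_i|$. If $\sigma_i>\varepsilon$, then $|\delta_i|\ge\sigma_i$. Thus (2.2) holds.

(ii) Suppose that $\pi_d<\sigma_{d-1}$. Multiply $\pi_d$, $\delta_d$ and $U_{id}$ ($i<d$) by $\sigma_{d-1}/\pi_d$, and divide $\xi_d^*$ by the same number. This preserves (2.1). Since $\sigma_{d-1}>\varepsilon$, we have $|\delta_i|\ge\sigma_{d-1}$ for $i<d$. So the new quantities satisfy $|U_{id}|\le2^d$ and $|\delta_d|\le2^d\sigma_{d-1}$. Recomputing $\sigma_d$ restores (2.2). □

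**Lemma 2.2.** *Let $U,W$ be unit upper triangular matrices, let $G$ be a matrix of matching size, and let $\tau_{ij}>0$. There is a matrix $R$ with $R_{ij}\in\tau_{ij}\mathbb Z$ and $|(URW-G)_{ij}|\le\tau_{ij}$ for all $i,j$.*

*Proof.* The entry $(URW)_{ij}$ equals $R_{ij}$ plus a combination of the other entries $R_{i'j'}$ with $i'\ge i$ and $j'\le j$. Process the rows from the last to the first, each from left to right, and round to the nearest admissible value. □

The grid in Lemma 2.2 does not depend on $U$ or $W$. Therefore our lists need not discretize these matrices.

We next fix notation for two constructions. Let $\eta>0$ be a sufficiently small constant depending on $d$. Choose $s_i\in\{\pm1\}$ with $s_i\delta_i=|\delta_i|$, and set
$$\sigma_{d+1}:=\varepsilon,\qquad\tau_{ij}:=\eta^2\min\{1,\sqrt{\sigma_j/\sigma_i}\}.$$
By (2.2), $|\delta_i|\tau_{ij}\le2^d\eta^2\sqrt{\sigma_i\sigma_j}$. If $2^d(d+1)\eta\le\frac18$, the Cauchy–Schwarz inequality gives, for every $\omega\in\mathbb R^{d+1}$,
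$$\sum_{i\le d}\ \sum_{j\le d+1}|\delta_i|\tau_{ij}|\omega_i\omega_j|\le\frac\eta8\sum_{j\le d+1}\sigma_j\omega_j^2.\tag{2.3}$$

For counting, write $\sigma_i=2^{-a_i}$ and
$$b:=a_1+\dots+a_{d-1},\qquad r:=b+a_d-\ell.$$
Then
$$\prod_{i\le d}\frac{\sigma_i}\varepsilon=\varepsilon^{-(d-1)}2^{-r},\qquad\prod_{i<j\le d+1}\sqrt{\frac{\sigma_i}{\sigma_j}}\le\varepsilon^{-(d-1)}2^{(d-2)r/2-b}.\tag{2.4}$$
Indeed, the binary logarithm of the second product is
$$\frac{d\ell}2+\sum_{i\le d}\Big(\frac{d-2}2-(d-i)\Big)a_i\le\frac{d\ell}2+\frac{d-2}2(\ell+r)-b.$$

**Constant responses.** We use these when $r>b/d$. Lemma 2.2, applied to one column, gives $\xi$ with
$$\xi_i\in(\eta\varepsilon/\sigma_i)\mathbb Z,\qquad|[U(\xi-\xi^*)]_i|\le\eta\varepsilon/\sigma_i\le\eta.$$
The matrix $U^{-1}$ is bounded, and $\xi_d$ is the grid point nearest to $\xi_d^*\ge0$. Hence $\xi\in[0,3]^d$ in both parts of Lemma 2.1. By (2.1) and (2.2), $\|YP(\xi)\|_\infty=O(\varepsilon)$.

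For given $\pi,\sigma$, there are $O(\varepsilon^{-(d-1)}2^{-r})$ such grid points. For fixed $a_1,\dots,a_{d-1}$, the sum of these bounds over $r>b/d$ is
$$O(\varepsilon^{-(d-1)}2^{-b/d}).\tag{2.5}$$

**Lemma 2.3.** *Let $k\ge2$. The set $\{Y\in[-1,1]^{k\times k}:g(Y)\le0\}$ can be covered by convex sets on which $g\le O(\varepsilon)$. Their number is $O(\varepsilon^{-1/2})$ if $k=2$, $O(\varepsilon^{-1}\ell^2)$ if $k=3$, and $O(\varepsilon^{-(k-2)}\ell)$ if $k\ge4$.*

*Proof.* Put $d=k-1$. For $R\in[0,3]^{d\times k}$, let $\widehat R$ be the $k\times k$ matrix with rows $\pi_1R_1,\dots,\pi_dR_d,\mathbf 1^T$. Up to row and column permutations, our pieces are
$$\{Y:\ \exists\,\beta\in\mathbb R^k_+\ \ \forall q\in\mathbb R^k\ \ \langle q,(Y+\beta\mathbf 1^T)\widehat Rq\rangle\le C\varepsilon\|q\|_2^2\},\tag{2.6}$$
where $C$ is a sufficiently large constant. They are convex, and the response $q\mapsto\widehat Rq$ shows that $g\le C\varepsilon$ on them.

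Let $Yp\le0$ with $p\in S_k$. Take $\beta=-Yp$ and apply Lemma 2.1(i) to $Y+\beta\mathbf 1^T$. By homogeneity and continuity, it suffices to verify the inequality in (2.6) when $\sum_iq_i=1$. In that case $\widehat Rq=P(Rq)$ and $\langle q,e\rangle=O(\varepsilon\|q\|_2^2)$.

If $r>b/d$, take $R=\xi\mathbf 1^T$, where $\xi$ is the constant response. Otherwise, Lemma 2.2 with $W=(V^T)^{-1}$ gives $R$ with $R_{ij}\in\tau_{ij}\mathbb Z$ and
$$U(R-\xi^*\mathbf 1^T)W=-\eta\,[\operatorname{diag}(s)\ \ 0]+E,\qquad|E_{ij}|\le\tau_{ij}.$$
The entries of $R-\xi^*\mathbf 1^T$ are $O(\eta)$, so $R\in[0,3]^{d\times k}$ for small $\eta$. For $\xi=Rq$, relations (2.2) and (2.3) bound the sum in (2.1) by
$$-\eta\sum_{i\le k}(\sigma_i-\varepsilon)\zeta_i^2+\frac\eta8\sum_{i\le k}\sigma_i\zeta_i^2\le\eta\varepsilon\|\zeta\|_2^2,$$
where we used $\sigma_k=\varepsilon$. Thus $Y$ belongs to the piece (2.6).

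It remains to count. For given $\sigma$, there are $\prod_{i\le d}(a_i+1)$ choices of $\pi$. For each choice, the number of grid matrices $R$ is at most a constant times the second product in (2.4). If $d=1$, then $r\le0$, and the total is
$$O\Big(\sum_{a_1}(a_1+1)2^{(\ell-a_1)/2}\Big)=O(\varepsilon^{-1/2}).$$

Let $d\ge2$, and fix $a_1,\dots,a_{d-1}$. The sum of $2^{(d-2)r/2-b}$ over the possible values $r\le b/d$ is $O(2^{-b/2})$ if $d\ge3$, and $O(\ell2^{-b})$ if $d=2$. Multiply by $\varepsilon^{-(d-1)}$, add (2.5), and allow $(b+1)^{d-1}(\ell+1)$ choices of $\pi$. The remaining sum over $a_1,\dots,a_{d-1}$ converges, since only polynomially many tuples have a given sum $b$. This gives the stated bounds. □

For equations, the multiplier $q$ can be kept on the boundary of a box around the origin. This removes the logarithms.

**Lemma 2.4.** *Let $k\ge2$. The set $\{Y\in[-1,1]^{k\times(k+1)}:h(Y)=0\}$ can be covered by $O(\varepsilon^{-(k-1)})$ convex sets on which $h=O(\varepsilon)$.*

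*Proof.* Put $d=k$ and use Lemma 2.1(ii). Note that $\zeta_d=q_d$. Since $V^{-1}$ is bounded, there is a constant $\rho\ge1$ such that $\|q\|_\infty\ge\rho$ implies $\|\zeta\|_\infty\ge2^d$. Let $Q$ be the boundary of $[-\rho,\rho]^{d-1}\times[-1,1]$. Up to permutations, our pieces are
$$\{Y:\ \langle q,YP(\xi(q))\rangle\le C\varepsilon\ \ \forall q\in Q\},\tag{2.7}$$
where $\xi(\cdot)$ is affine and nonnegative on $Q$. On such a piece, $\min_{p\in S_{d+1}}\langle q,Yp\rangle\le C\varepsilon$ for $q\in Q$, and by homogeneity for all $q$ in the box. The minimax theorem gives $h(Y)\le C\varepsilon$.

If $r>b/d$, use the constant response. Otherwise, put $t:=s_dq_d$ and
$$\xi_d(q):=\hat\xi+\eta(1-t)\ge0,\qquad\hat\xi:=\eta\lfloor\xi_d^*/\eta\rfloor.$$
The last summand of the sum in (2.1) is
$$J:=|\delta_d|\,t\,\big(\hat\xi-\xi_d^*+\eta(1-t)\big).$$
It satisfies $J\le0$ if $t=1$, $J\le-\eta|\delta_d|$ if $t=-1$, and $J\le2\eta|\delta_d|$ whenever $|t|\le1$.

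To define the other coordinates, set
$$\tilde q:=(q_1,\dots,q_{d-1},1-t,1)^T,\qquad\omega:=(\zeta_1,\dots,\zeta_{d-1},1-t,1)^T.$$
Then $\tilde q=W\omega$ for a bounded unit upper triangular matrix $W$. We take $(\xi_1,\dots,\xi_{d-1})^T=R\tilde q$. The first $d-1$ entries of $U(\xi(q)-\xi^*)$ have the form $(U'RW+H)\omega$, where $U'$ is the leading block of $U$, and $H$ is bounded and independent of $R$. Lemma 2.2 gives a bounded $R$ with $R_{ij}\in\tau_{ij}\mathbb Z$ and
$$[U(\xi(q)-\xi^*)]_i=-\eta s_i\zeta_i+\sum_{j\le d+1}E_{ij}\omega_j,\qquad|E_{ij}|\le\tau_{ij}\quad(i<d).$$
In particular, $\xi(q)-\xi^*=O(\eta)$ on $Q$. Hence $\xi_i(q)\ge0$ for $i<d$ when $\eta$ is small.

Put $\Gamma:=\sum_{i<d}\sigma_i\zeta_i^2$. By (2.1)–(2.3), for $q\in Q$,
$$\langle q,YP(\xi(q))\rangle\le-\tfrac78\eta\Gamma+\tfrac18\eta\sigma_d(1-t)^2+J+O(\varepsilon).$$
If $t=1$, none of the first three terms is positive. If $t=-1$, the second and third add up to at most $\eta\sigma_d/2-\eta(\sigma_d-\varepsilon)\le\varepsilon$. If $|t|<1$, then $\|q\|_\infty=\rho$, so $\Gamma\ge4^d\sigma_d$. The first term then dominates the next two, because $\frac12+2^{d+1}\le\frac784^d$. Thus $Y$ belongs to (2.7).

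The matrix $R$ has only $d-1$ rows. Its number of choices is therefore bounded by a constant times the second product in (2.4), with the factor $\sqrt{\sigma_d/\varepsilon}=2^{(b-r)/2}$ omitted. This is
$$O\big(\varepsilon^{-(d-1)}2^{(d-1)r/2-3b/2}\big).$$
There are $O(1)$ choices of $s_d$ and $\hat\xi$. The sum over $r\le b/d$ is $O(\varepsilon^{-(d-1)}2^{-b})$. Moreover, $\pi_d\ge\sigma_{d-1}$ leaves at most $(b+1)^d$ choices of $\pi$. Adding (2.5) and summing over $a_1,\dots,a_{d-1}$ completes the proof. □

**Theorem 2.5.** *One has $N(m,\varepsilon)=O(\varepsilon^{-(m-1)})$ for $m\le k$. For $m\ge k$, the upper bounds of Table 1.1 hold.*

*Proof.* For the first assertion, take the pieces $\{Z\in[0,1]^{k\times m}:L-\varepsilon\mathbf 1\le Zp\le M+\varepsilon\mathbf 1\}$, with $p$ in an $\varepsilon$-net of $S_m$ for the norm $\|\cdot\|_1$.

If $k=1$, the row $Z$ is feasible exactly when $\min_jZ_j\le M$ and $\max_jZ_j\ge L$. Hence the $2m$ pieces $\{Z_1\le M,\ Z_j\ge L\}$ and $\{Z_j\le M,\ Z_1\ge L\}$, taken inside the cube, cover $F_0$ exactly.

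Let $m\ge k\ge2$ and $L\le Zp\le M$. We use the classical form of Carathéodory's theorem with one prescribed point. Unless $Zp$ equals the first column, follow the ray from that column through $Zp$ until it leaves the convex hull of the columns. The exit point is a convex combination of at most $k$ columns. So we may assume that $p$ lies in a face of $S_m$ that contains the first vertex and has $\min\{m,k+1\}$ vertices. There are at most $m^k$ such faces.

For balanced budgets with $m>k$, apply Lemma 2.4 to the corresponding columns of $Z-M\mathbf 1^T$. The case $m=k$ follows from the first assertion.

For flexible budgets, triangulate each face into $O(1)$ simplices of $\|\cdot\|_1$-diameter at most $\min_i(M_i-L_i)$. Let $\Delta$ be one that contains $p$. For each consumer, at least one of the two inequalities holds at all vertices of $\Delta$. We enumerate the $2^k$ possibilities and impose these linear conditions on $Z$.

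The remaining $k$ inequalities, evaluated at the vertices of $\Delta$, form a matrix $Y$ that is affine in $Z$, has entries in $[-1,1]$, and satisfies $g(Y)\le0$. A basic optimal solution of the linear program defining $g(Y)$ uses at most $k$ columns. Enumerate these columns, apply Lemma 2.3, and take the inverse images of its pieces, subject to the imposed conditions. □

**Remark 2.6.** (i) The case $k=1$ shows that the decoupling relaxation of [9] is already exact on the initial simplex.

(ii) For flexible budgets, each piece is described by linear inequalities and at most one linear matrix inequality (2.6) of order $k$.

## 3. Lower bounds for arbitrary convex pieces

Call $X\subseteq F_0$ *compatible* if the midpoint of any two of its elements lies in $F_\varepsilon$. The intersection of a piece with $F_0$ is compatible. Midpoints were used as an obstruction to convex representations by Lubin, Vielma and Zadik [7]. We combine this idea with a volume estimate, obtained from the classical choice of a basis of maximal volume.

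**Lemma 3.1.** *Let $\Phi(u,w):=\frac14\langle u,w\rangle$ on $\mathbb R^n\times\mathbb R^n$. Let $X$ be a bounded set with $|\Phi(\chi-\chi')|\le K\varepsilon$ for all $\chi,\chi'\in X$. Then, with constants depending only on $n$ and $K$,*

*(i) the outer measure of $X$ is $O(\varepsilon^n)$;*

*(ii) a subset of $X$ whose distinct points all satisfy $|\Phi(\chi-\chi')|\ge\varepsilon$ has $O(1)$ elements.*

*Proof.* We may assume that $X$ is closed and contains $0$. Choose a basis $\chi_1,\dots,\chi_s\in X$ of the linear span of $X$ whose parallelepiped has maximal volume. By Cramer's rule, every point of $X$ is $\sum_i\lambda_i\chi_i$ with $|\lambda_i|\le1$. By polarization, the Gram matrix of this basis with respect to $\Phi$ has entries of absolute value at most $\frac32K\varepsilon$.

If $s<2n$, then $X$ has measure zero. If $s=2n$, the Gram determinant is $O(\varepsilon^{2n})$. Since $\Phi$ is nondegenerate, $|\det(\chi_1,\dots,\chi_{2n})|=O(\varepsilon^n)$, which proves (i).

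Finally, $|\Phi(\sum_i\lambda_i\chi_i)|\le\frac32K\varepsilon\|\lambda\|_1^2$ for all $\lambda$. So the coefficient vectors of the points in (ii) lie in $[-1,1]^s$ and are separated by a positive constant. □

**Theorem 3.2.** *Let the budgets be balanced or flexible. The number of compatible sets needed to cover $F_0$ is $\Omega(\varepsilon^{-(m-1)})$ if $m<k$, and satisfies the lower bounds of Table 1.1 if $m\ge k$. The same bounds therefore hold for $N(m,\varepsilon)$.*

*Proof.* We construct matrices $Y$ with entries bounded in terms of $k$, and put $Z=M\mathbf 1^T+\kappa Y$. For a small constant $\kappa>0$, the matrix $Z$ lies in the cube. For flexible budgets, it also satisfies $Zp\ge L$ for every $p\in S_m$. After rescaling $\varepsilon$, membership in $F_\varepsilon$ thus means $h(Y)\le\varepsilon$ for balanced budgets and $g(Y)\le\varepsilon$ for flexible budgets.

The case $m=1$ is trivial. If $k=1$, the $m$ rows with one zero and all other entries equal to one are pairwise incompatible. So let $k,m\ge2$.

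Below, the columns are divided into groups of nearly equal size, and a *transversal* $T$ selects one column from each group. With $k$ groups and $m\ge k$, there are $\Omega(m^k)$ transversals.

*Step 1: a basic family.* Let $1\le n\le k-1$ and $\mu:=1/(2n+2)$. Let $v_0=0$, and let $v_1,\dots,v_n$ be the unit vectors of $\mathbb R^n$. Give each column $j$ a type $i(j)\in\{0,\dots,n\}$ and a height $\gamma_j$. For
$$(u,w)\in B:=[0,1]^n\times[\mu,2\mu]^n,$$
let $Y^0$ be the $(n+1)\times m$ matrix with columns
$$\big(v_{i(j)}-w,\ \ \langle u,v_{i(j)}-w\rangle+\gamma_j\big).$$
The barycentric coordinates of $w$ with respect to $v_0,\dots,v_n$ are at least $\mu$.

Take two such matrices with the same types, and denote averages by bars. Their midpoint $\bar Y^0$ has columns
$$\big(v_{i(j)}-\bar w,\ \ \langle\bar u,v_{i(j)}-\bar w\rangle+\bar\gamma_j-z\big),\qquad z:=\Phi(u-u',w-w').$$
Suppose that $\|\bar Y^0p\|_\infty\le k\varepsilon$ for some $p\in S_m$. The first $n$ rows show that the $p$-mass of type $i\ge1$ is within $k\varepsilon$ of $\bar w_i$. Subtracting their $\bar u$-combination from the last row, we obtain, for small $\varepsilon$,
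$$\text{every type has mass at least }\mu/2,\qquad\Big|z-\sum_jp_j\bar\gamma_j\Big|\le k^2\varepsilon.\tag{3.1}$$

Set $A:=4(k^2+1)/\mu$. In Steps 2 and 3, we build feasible matrices indexed by $(T,u,w)$ such that any two members of a compatible set satisfy
$$|z|\le(A+k^2)\varepsilon,\qquad\text{and}\qquad|z|\ge\varepsilon\ \text{ if }T\ne T'.\tag{3.2}$$
By Lemma 3.1, a compatible set then involves only $O(1)$ transversals, and its parameters $(u,w)$ have outer measure $O(\varepsilon^n)$. All of $B$ must be covered for each $T$. Hence the number of compatible sets is
$$\Omega\big(\varepsilon^{-n}\cdot\text{number of transversals}\big).\tag{3.3}$$

*Step 2: balanced budgets, or $m<k$.* Take $n=\min\{k,m\}-1$, with one group of each type. Let $\gamma_j=0$ for $j\in T$, and $\gamma_j=A\varepsilon$ otherwise. Placing the barycentric coordinates of $w$ on $T$ gives $Y^0p=0$.

For balanced budgets, obtain $Y$ by padding $Y^0$ with zero rows. For flexible budgets with $m<k$, first append the negative of the sum of the rows, and then pad. In both cases $Y$ is feasible, and compatibility implies $\|\bar Y^0p\|_\infty\le k\varepsilon$ for some $p$.

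Now (3.1) gives the first part of (3.2). If $T\ne T'$, then $\bar\gamma_j\ge A\varepsilon/2$ throughout some group. Thus $z\ge(A\mu/4-k^2)\varepsilon=\varepsilon$. The required bounds follow from (3.3).

*Step 3: flexible budgets, $m\ge k\ge3$.* Take $n=k-2$ and $k$ groups: one of each type $1,\dots,n$, and two groups $G^+,G^-$ of type $0$. Let $\gamma_j=\pm A\varepsilon$ on $G^\pm$, and $\gamma_j=0$ elsewhere. To obtain $Y$, append to $Y^0$ the negative of the sum of its rows. Then add a penalty $1$ to every entry of each column outside $T$.

Place the barycentric coordinates of $w$ on $T$, splitting the mass of type $0$ equally between $G^+$ and $G^-$. This gives $Yp=0$.

Suppose that a midpoint satisfies $\bar Yp\le\varepsilon\mathbf 1$. Let $\alpha\ge0$ be the $p$-average of its penalties. Summing the rows gives $\alpha\le\varepsilon$. Without the penalties, the $k$ row values are at most $\varepsilon$ and add up to zero. Thus $\|\bar Y^0p\|_\infty\le k\varepsilon$, and (3.1) yields
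$$\big|z-A\varepsilon\big(p(G^+)-p(G^-)\big)\big|\le k^2\varepsilon.$$
This proves the first part of (3.2).

A group in which $T$ and $T'$ differ has penalty at least $\frac12$ on each column, so its mass is at most $2\varepsilon$. By (3.1), it must be $G^+$ or $G^-$, and
$$|p(G^+)-p(G^-)|\ge\mu/2-4\varepsilon\ge\mu/4.$$
Hence $|z|\ge\varepsilon$. Now (3.3) gives $\Omega(m^k\varepsilon^{-(k-2)})$.

*Step 4: flexible budgets, $k=2$.* Use two groups $G_0,G_1$, and index the rows by $t\in\{0,1\}$. For $w\in[\frac13,\frac23]$ and $j\in G_i$, let $Y_{tj}=(t-w)(i-w)$, plus a penalty $1$ if $j\notin T$. Placing the masses $1-w$ and $w$ on $T$ gives $Yp=0$.

For a midpoint, with $\alpha$ as above, the condition $\bar Yp\le\varepsilon\mathbf 1$ reads
$$(t-\bar w)\big(p(G_1)-\bar w\big)+\tfrac14(w-w')^2+\alpha\le\varepsilon\qquad(t=0,1).$$
The first term is nonnegative for one value of $t$. Hence $|p(G_1)-\bar w|\le3\varepsilon$, $\alpha\le\varepsilon$ and $|w-w'|\le2\sqrt\varepsilon$. Both groups have mass greater than $2\varepsilon$, so $T=T'$. Thus $\Omega(m^2\varepsilon^{-1/2})$ compatible sets are needed. □

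**Remark 3.3.** The bounds for flexible budgets also hold for $k$ general bilinear inequalities $Yp\le0$ with $Y\in[-1,1]^{k\times m}$. The lower bounds were proved in this form. For $m\ge k\ge2$, the upper bounds follow by applying Lemma 2.3 to each set of $k$ columns. This is the extension of the bilinear case of [9, Lemma 3.1] to $k$ constraints.

## 4. Consequences for decoupling and integer formulations

Call a piece *separable* if it is a product of $k$ convex sets, one for each row of $Z$. Fixing a price gives a separable piece. So does the decoupling of [9, Lemma 3.3], in which each inequality receives its own vertex of a subsimplex. The next result shows that, for two or more flexible budgets, no choice of subsimplices reaches the exponents of Table 1.1.

**Theorem 4.1.** *For flexible budgets and $m\ge k$, the least size of an $\varepsilon$-cover by separable pieces is $\Theta(m^k\varepsilon^{-(k-1)})$.*

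*Proof.* For the upper bound, replace Lemma 2.3 in the proof of Theorem 2.5 by an $\varepsilon$-net of prices in $S_k$.

For the lower bound, pass to $Y\in[-1,1]^{k\times m}$ as in Theorem 3.2. Let $g\le\varepsilon$ on a nonempty product $K_1\times\dots\times K_k$ of compact convex sets. Every $y\in K:=\operatorname{conv}\bigcup_iK_i$ equals $Y^Tq$ for some $Y$ in the product and some $q\in S_k$. Hence $\min_{p\in S_m}\langle y,p\rangle\le\varepsilon$. The minimax theorem on $K\times S_m$ gives a single price $p$ with $Yp\le\varepsilon\mathbf 1$ throughout the product.

For $p^*\in S_m$ with support $\{j_1,\dots,j_k\}$, consider the feasible matrix defined by $(Yp)_i=p^*_{j_i}-p_{j_i}$ on $S_m$. If it lies in the product, then $\|p-p^*\|_1\le2k\varepsilon$. There are $\Omega(m^k\varepsilon^{-(k-1)})$ such vectors $p^*$ at mutual distances greater than $4k\varepsilon$, and they require different pieces. □

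A *mixed-integer convex $\varepsilon$-formulation* is a convex set in the variables $Z$ and any number of auxiliary variables, some of which are required to be integers, such that the projection of its feasible points onto $Z$ lies between $F_0$ and $F_\varepsilon$. Let $I(m,\varepsilon)$ be the least number of integer variables in such a formulation.

**Corollary 4.2.** *Let $m\ge k$. Then*
$$I(m,\varepsilon)=k\log_2m+\theta\log_2(1/\varepsilon)+O(1),$$
*where $\theta=k-1$ for balanced budgets, and $\theta=(k-1)/2$ for flexible budgets with $k\le2$. For flexible budgets with $k\ge3$,*
$$I(m,\varepsilon)=k\log_2m+(k-2)\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon)).$$

*Proof.* We use the parity argument of [7]. Lift each point of $F_0$ to a feasible point of the formulation, and classify it by the parities of its integer coordinates. The midpoint of two lifts in one class is feasible, so each class is compatible. Theorem 3.2 gives the lower bounds.

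For the upper bounds, use the standard logarithmic encoding (cf. [11]). Assign distinct vectors $\chi_\nu\in\{0,1\}^{\lceil\log_2N\rceil}$ to the pieces of Theorem 2.5, and take $\operatorname{conv}\bigcup_\nu(C_\nu\times\{\chi_\nu\})$. Its points with an integer last block project onto $\bigcup_\nu C_\nu$. □

## 5. Conclusion

We determined the exponents of $m$ and $1/\varepsilon$ in the number of convex programs needed for a fixed number of flexible or balanced budgets. One consumer admits an exact finite list, whereas two consumers and two goods already do not. For flexible budgets with $m\ge k\ge3$, affine price responses save one power of $1/\varepsilon$ over decoupling, up to logarithms, and no convex pieces save more.

The lower bounds concern lists and formulations that work for every utility function. They do not bound the size of a branch-and-bound tree pruned with a particular objective. The logarithmic gaps in the last two rows of Table 1.1 remain open, and markets that mix flexible and balanced budgets were not considered.
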